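# Short Proofs for Stagewise Accelerated Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jia and Cui combined stagewise stepsizes with the randomized stochastic accelerated gradient method (RSAG) and the stochastic variance reduced gradient method (SVRG). For each method they stated a nonconvex and a convex complexity bound under the Polyak–Łojasiewicz (PL) condition. We give short, self-contained proofs of these bounds. For SVRG, one induction shows that an epoch is a gradient step with a small relative error, whichever indices are drawn, and both bounds follow. For RSAG, each bound comes from summing a one-step inequality. Three of the four bounds are proved with the published parameters. For the fourth, convex RSAG, an example shows that the published parameters fail, and we prove the announced complexity with corrected ones. No global bound on the gradient is assumed.

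**Keywords:** stagewise stepsize; variance reduction; Nesterov's acceleration; PL condition; relative error

**MSC:** 90C26; 65K10

## 1. Introduction

We study the finite-sum problem

$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

in which the losses $f_i$ are smooth and need not be convex. A step of gradient descent (GD) uses all $n$ component gradients. Stochastic gradient descent (SGD) uses only one, but its stepsize must eventually be small to suppress the noise. A stagewise method keeps the stepsize fixed for a number of iterations, lowers it, and restarts from a point of the stage just completed.

Jia and Cui [1] applied this strategy to RSAG [2] and SVRG [3], obtaining the methods S-RSAG and S-SVRG. Let $L$ be the smoothness constant and $\mu$ the PL modulus. Their Theorem 1 gives S-RSAG the iteration complexity $O(L/(\mu\epsilon))$ for nonconvex objectives and $O(1/(\mu\epsilon))$ for convex ones. Their Theorem 2 gives S-SVRG the corresponding complexities $O(mL/(\mu\sqrt\epsilon))$ and $O(mL/(\mu^2\sqrt\epsilon))$, where $m$ is the epoch length. This paper treats both theorems.

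### 1.1. Related Works

Polyak [4] proved linear convergence of GD under the PL condition, and Karimi et al. [5] extended the argument to many other methods. Halving the error in each stage is the scheme of Hazan and Kale [6], which Yuan et al. [7] used for SGD under the PL condition. We keep this outer induction, as does [1]. Our concern is the estimate inside a stage.

For RSAG, [1] quotes that estimate from Ghadimi and Lan [2]. Their nonconvex analysis expands the difference of two iterate sequences over all past gradients, applies Jensen's inequality, and exchanges a double sum. We keep their descent step and replace the rest by one extra term in a potential. Potentials containing a squared difference of iterates are familiar for momentum methods; see Defazio [8] and Liu et al. [9]. For convex objectives we use the classical potential argument for Nesterov's method [2,10,11] and the standard SGD estimate (compare [7]). Neither of these two arguments is new.

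For SVRG, Reddi et al. [12] obtained linear convergence under the PL condition from a potential with recursively defined coefficients, and Li and Li [13] simplified the analysis. These proofs use unbiased sampling and bound expectations, whereas the convex part of [1, Theorem 2] bounds a distance on every run. Malinovsky et al. [14] analyzed SVRG when the indices form a permutation. Comparing an epoch with one GD step is common in work on shuffling [15,16], and it is also the starting point of [1].

The idea closest to our Lemma 1 is the drift bound of Mitra et al. [17] for gradient-corrected local steps in federated learning. It bounds the movement within a round by the full gradient at the start of the round. The inexact descent inequality that we use afterwards is standard [16,18], as is the convergence of GD with relative errors under the PL condition [19].

### 1.2. Contributions

- We derive both parts of the S-SVRG theorem from one deterministic lemma, proved with the triangle inequality. There is no variance estimate, auxiliary potential or double sum. In the nonconvex part, neither a gradient bound nor a decreasing stepsize is needed.
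- We prove the nonconvex S-RSAG bound with a two-term potential. The proof covers the whole published parameter range and the published output distribution.
- We show that the published parameters for convex S-RSAG can require order $\epsilon^{-2}$ iterations. We give two corrections, either of which yields the announced $O(1/(\mu\epsilon))$.

Section 2 fixes the setting, and Section 3 states the algorithms and theorems. Section 4 gives two examples that explain where our statements differ from those of [1]. Sections 5 and 6 discuss and summarize the results. Appendix A contains the proofs of the theorems.

## 2. Notions and Preliminaries

The norm is Euclidean. A function is Lipschitz continuously differentiable (l.c.d.) with constant $L$ if its gradient is $L$-Lipschitz. Throughout, $F$ is nonconstant, bounded below and l.c.d. with constant $L$, so that

$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac L2\|y-x\|^2. \tag{2}$$

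We write $\Delta(x)=F(x)-\inf F$ and assume the PL condition

$$2\mu\Delta(x)\le\|\nabla F(x)\|^2,\qquad x\in\mathbb R^d, \tag{3}$$

with $\mu>0$. Taking $y=x-\nabla F(x)/L$ in (2) gives $\|\nabla F(x)\|^2\le2L\Delta(x)$. Hence $\kappa:=L/\mu\ge1$.

Let $D(x)$ be the distance from $x$ to the set of minimizers. It equals $\|x-x^*\|$ when the minimizer $x^*$ is unique. It is well known [5,20] that

$$D(x)^2\le\frac2\mu\Delta(x). \tag{4}$$

We recall the reason. Along the flow $\dot x=-\nabla F(x)$, condition (3) gives $-\frac{d}{dt}\sqrt\Delta\ge\sqrt{\mu/2}\,\|\dot x\|$ while $\Delta>0$. The trajectory from $x$ therefore has length at most $\sqrt{2\Delta(x)/\mu}$, and its limit is a minimizer because $\dot\Delta\le-2\mu\Delta$. Equality holds in (4) for $F=\mu\|x\|^2/2$, so the constant $1/(2\mu)$ in [1, (4)] must be replaced by $2/\mu$.

The theorems of [1] also assume $\|\nabla F\|\le G$. On all of $\mathbb R^d$, this and (3) would make $F$ bounded, and hence constant if it is convex; see also [21]. The bound is thus meaningful on a region containing the iterates. We use it only in Theorem 2(2), and only on the set $\{F\le F(x_0)\}$, where $G=\sqrt{2L\Delta(x_0)}$ is always valid.

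Finally, for $0<\epsilon<\epsilon_0$, put $\epsilon_k=2^{-k}\epsilon_0$ and $T=\lceil\log_2(\epsilon_0/\epsilon)\rceil$. Then

$$\epsilon_T\le\epsilon,\qquad \sum_{k<T}\frac1{\epsilon_k}\le\frac2\epsilon,\qquad \sum_{k<T}\frac1{\sqrt{\epsilon_k}}\le\frac4{\sqrt\epsilon}. \tag{5}$$

The error bounds below hold for all admissible parameters. The iteration counts refer to the largest admissible stepsizes and the shortest admissible stages, and their implied constants are absolute.

## 3. Stagewise Accelerated Algorithms

### 3.1. Stagewise RSAG

We write $y,z,w$ for the sequences $x^{md},x,x^{ag}$ of [1]. The recursion is indexed as in [2], whose analysis [1] invokes.

**Algorithm 1 (S-RSAG).** Given $x_0$, do the following for $k=0,\dots,T-1$.

1. Set $z_0=w_0=x_k$.
2. For $s=1,\dots,S_k$, draw a fresh uniform index $i_s$ and, with $\alpha_s=2/(s+1)$, compute
$$\begin{aligned} y_s&=(1-\alpha_s)w_{s-1}+\alpha_sz_{s-1}, & v_s&=\nabla f_{i_s}(y_s),\\ z_s&=z_{s-1}-\lambda_{k,s}v_s, & w_s&=y_s-\eta_kv_s.\end{aligned}$$
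3. Draw $R_k\in\{1,\dots,S_k\}$ independently of the past. Set $x_{k+1}=y_{R_k}$ in the nonconvex version and $x_{k+1}=w_{R_k}$ in the convex version.

### 3.2. Theoretical Aspects of S-RSAG

**Theorem 1.** *In the setting of Section 2, suppose that $\frac1n\sum_i\|\nabla f_i(x)-\nabla F(x)\|^2\le\sigma^2$ for all $x$.*

*(1) Let $\epsilon_0\ge\|\nabla F(x_0)\|^2$, and choose*

$$\eta_k\le\min\Big\{\frac1{2L},\frac{\epsilon_k}{8L\sigma^2}\Big\},\qquad \lambda_{k,s}\in\Big[\eta_k,\frac{2s+3}{2(s+1)}\eta_k\Big],\qquad S_k=\Big\lceil\frac4{\mu\eta_k}\Big\rceil .$$

*Let $\mathbb P(R_k=s)$ be proportional to $\lambda_{k,s}C_{k,s}$, where*

$$C_{k,s}=1-L\Big[\lambda_{k,s}+\frac{(\lambda_{k,s}-\eta_k)^2(s+1)^2}{8\lambda_{k,s}(S_k+1)}\Big].$$

*Then the nonconvex version satisfies $\mathbb E\|\nabla F(x_k)\|^2\le\epsilon_k$ for all $k$. It reaches accuracy $\epsilon$ in $O(\kappa T+L\sigma^2/(\mu\epsilon))$ iterations.*

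*(2) Let $F$ be convex, let $\epsilon_0\ge\Delta(x_0)$, and let $\mathbb P(R_k=s)$ be proportional to $s(s+1)$. Choose either*

$$\text{(a)}\quad \eta_k\le\min\Big\{\frac1L,\frac{\epsilon_k}{16\sigma^2}\sqrt{\frac\mu{3L}}\Big\},\qquad \lambda_{k,s}=\frac{sL\eta_k^2}2,\qquad S_k=\Big\lceil\sqrt{\frac{48}{L\mu\eta_k^2}}\Big\rceil,$$

*or*

$$\text{(b)}\quad \eta_k\le\min\Big\{\frac1L,\frac{\epsilon_k}{12\sigma^2}\Big\},\qquad \lambda_{k,s}=\eta_k,\qquad S_k=\Big\lceil\frac{12}{\mu\eta_k}\Big\rceil .$$

*Then the convex version satisfies $\mathbb E\Delta(x_k)\le\epsilon_k$ for all $k$. It reaches accuracy $\epsilon$ in $O(\sqrt\kappa\,T+\sigma^2/(\mu\epsilon))$ iterations under (a), and in $O(\kappa T+\sigma^2/(\mu\epsilon))$ under (b).*

See Appendix A.1 for the proof.

**Remark 1.** For fixed $\sigma$ and $\epsilon\to0$, these are the bounds $O(L/(\mu\epsilon))$ and $O(1/(\mu\epsilon))$ of [1, Theorem 1]. Part (1) has the published parameters, with $S_k$ rounded up.

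In part (2), [1] combines the stepsize bound of (a) with $\lambda_{k,s}=\eta_k$ and $S_k=\sqrt{12/(L\mu\eta_k^2)}$. This runs plain SGD for a stage length suited to an accelerated method, and Section 4.1 shows that it fails. Choice (a) restores the $\lambda_{k,s}$ of [2] and doubles the stage length to account for the constant in (4). Choice (b) keeps the published $\lambda_{k,s}$.

### 3.3. Stagewise SVRG

The indices in the next algorithm may be random or deterministic, and they may repeat.

**Algorithm 2 (S-SVRG).** Given $x_0$ and $m\ge1$, do the following for $k=0,\dots,T-1$.

1. Set $x_{k,0}=x_k$.
2. For $s=0,\dots,S_k-1$, run one epoch: set $x^0=x_{k,s}$, compute
$$x^{t+1}=x^t-\eta_k\big[\nabla f_{i_t}(x^t)-\nabla f_{i_t}(x^0)+\nabla F(x^0)\big],\qquad 0\le t<m,$$
and set $x_{k,s+1}=x^m$.
3. Draw $R_k$ independently of the past and set $x_{k+1}=x_{k,R_k}$.

### 3.4. Theoretical Aspects of S-SVRG

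Here each $f_i$ must be l.c.d. with constant $L$. The statement in [1] mentions only $F$, but its proof uses this hypothesis in (A6). Section 4.2 shows why it is needed.

**Theorem 2.** *In the setting of Section 2, suppose that every $f_i$ is l.c.d. with constant $L$. Put $a_k=m\eta_kL$.*

*(1) Let $\epsilon_0\ge\|\nabla F(x_0)\|^2$, let $R_k$ be uniform on $\{0,\dots,S_k-1\}$, and choose*

$$\eta_k\le\frac1{2mL},\qquad S_k\ge\frac4{\mu m\eta_k}.$$

*Then $\mathbb E\|\nabla F(x_k)\|^2\le\epsilon_k$ for all $k$. Accuracy $\epsilon$ is reached in $O(m\kappa T)$ inner iterations.*

*(2) Let $F$ be convex, and let $G>0$ bound $\|\nabla F\|$ on $\{F\le F(x_0)\}$. Let $\epsilon_0\ge D(x_0)^2$ and $R_k=S_k$, and choose*

$$\eta_k\le\min\Big\{\frac1{mL},\frac{\mu\sqrt{(1-a_k^2)\epsilon_k}}{2mGL}\Big\},\qquad S_k\ge\frac{1+\ln4}{\mu m\eta_k}.$$

*Then $D(x_k)^2\le\epsilon_k$ for all $k$ and every sequence of indices. Accuracy $\epsilon$ is reached in $O(m\kappa T+mLG/(\mu^2\sqrt\epsilon))$ inner iterations.*

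See Appendix A.2 for the proof.

**Remark 2.** Both parts contain the parameter choices of [1, Theorem 2]. In part (1), that paper takes $S_k=4/(\mu m\eta_k(1-2a_0))$ and also requires

$$\eta_k\le\frac1{2mGL}\sqrt{\frac{(1-a_0^2)\epsilon_k}{4+a_0}}.$$

With $1-2a_0$ treated as a constant, as it is there, stage $k$ costs $O(m\kappa+mLG/(\mu\sqrt{\epsilon_k}))$. For fixed $G$, (5) then gives the published $O(mL/(\mu\sqrt\epsilon))$. Theorem 2 shows that the extra requirement can be dropped.

In part (2), [1] has $a_0$ in place of $a_k$. This is more restrictive, since its stepsizes do not increase. Its further condition $\eta_k\le1/(\mu m)$ follows from $\mu\le L$.

Table 1 compares the arguments.

**Table 1.** How the estimate for one stage is obtained.

| Case | In [1] | Here |
|---|---|---|
| S-RSAG, nonconvex | Quoted from [2]: expansion over past gradients, Jensen's inequality, double sum | One-step inequality (A2) |
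| S-RSAG, convex | Quoted from [2], where $\lambda_{k,s}$ is different | Classical one-step inequality, proved in full |
| S-SVRG, both parts | Two coupled bounds on sums of squared increments give an absolute error involving $G$ | One induction gives the relative error (A4) |

## 4. Examples

### 4.1. The Published Parameters for Convex S-RSAG

Write points of $\mathbb R^2$ as $x=(1-\xi,\zeta)$, and let

$$F=\tfrac12\xi^2+600\zeta^2,\qquad f_1=F+\xi,\qquad f_2=F-\xi,\qquad x_0=0.$$

Then $\mu=\sigma=1$ and $L=1200$, and we take $\epsilon_0=\Delta(x_0)=1/2$. The parameters of [1, Theorem 1(2)] become

$$\lambda_{k,s}=\eta_k\le\min\{1/1200,\ \epsilon_k/960\},\qquad S_k=\lceil1/(10\eta_k)\rceil .$$

Since $\lambda_{k,s}=\eta_k$, we have $w_s=z_s$ and $y_s=z_{s-1}$. Each step keeps $\zeta=0$ and maps $\xi$ to $(1-\eta_k)\xi\pm\eta_k$ with a fair sign. Thus $|\xi|\le1$, and $\|\nabla F\|\le1$ along every run.

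Stage $k$ multiplies $\mathbb E\xi$ by

$$\mathbb E(1-\eta_k)^{R_k}\ge1-\eta_kS_k\ge\tfrac89>2^{-1/4}.$$

Therefore $\mathbb E\Delta(x_T)\ge\frac12\,2^{-T/2}$ for any number $T$ of stages. Reaching accuracy $\epsilon<1/2$ requires $2^T\ge1/(4\epsilon^2)$. The last stage alone then has length

$$S_{T-1}\ge\frac{96}{\epsilon_{T-1}}=96\cdot2^T\ge\frac{24}{\epsilon^2}.$$

No admissible choice of stepsizes gives complexity $O(1/\epsilon)$.

### 4.2. Smoothness of the Components in S-SVRG

On $\mathbb R$, let $f_{1,2}(x)=(1\pm M)x^2/2$, so that $F(x)=x^2/2$ for every $M$. With $m=2$, an epoch multiplies $x$ by $1-2\eta+(1\pm M)\eta^2$. For fixed $\eta$, both factors become arbitrarily large in absolute value as $M$ grows. A stepsize chosen from $F$ alone therefore cannot ensure convergence.

## 5. Discussion

The S-SVRG proof is short because the error of an epoch is measured against the gradient at its start. In the nonconvex case the descent absorbs this error, and nothing remains to be balanced against $\epsilon_k$. The factor $\epsilon^{-1/2}$ in [1] arises from replacing that gradient by $G$.

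The same observation limits what the theorem says about acceleration. When $m\eta L\le1/2$, an epoch is close to one GD step, and it also costs a full gradient, which the count of inner iterations omits. The gains over GD in [12,13] rely on unbiased sampling and larger stepsizes. Our argument does not cover that regime.

## 6. Conclusions

The bounds of Jia and Cui follow from a relative error estimate for an SVRG epoch and from one-step inequalities for RSAG. No earlier convergence theorem is needed. The error bound is halved in every stage with the published parameters, except for convex S-RSAG, where the parameters have to be corrected.

## Appendix A

Each error bound is proved by induction on $k$, and it holds for $k=0$ by the choice of $\epsilon_0$. We assume it for $x_k$ and omit the subscript $k$ from $\eta,\lambda,C,S$ and $a$.

### Appendix A.1. Proof of Theorem 1

Put $g_s=\nabla F(y_s)$ and $M_s=\|g_s\|^2+\sigma^2$. Let $\mathbb E_s$ denote expectation given everything before the draw of $i_s$. Then $\mathbb E_sv_s=g_s$ and $\mathbb E_s\|v_s\|^2\le M_s$.

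**Part (1).** The difference $u_s=w_s-z_s$ satisfies $u_0=0$ and

$$u_s=(1-\alpha_s)u_{s-1}+\alpha_s\,\frac{\lambda_s-\eta}{\alpha_s}\,v_s,\qquad 0\le\frac{\lambda_s-\eta}{\alpha_s}\le\frac\eta4 .$$

By convexity of the squared norm,

$$(s+1)\,\mathbb E_s\|u_s\|^2\le(s-1)\|u_{s-1}\|^2+\frac{\eta^2}8M_s. \tag{A1}$$

Since $y_s-z_{s-1}=(1-\alpha_s)u_{s-1}$, we have $\|\nabla F(z_{s-1})-g_s\|\le L\|u_{s-1}\|$. Hence (2) gives

$$\mathbb E_s\Delta(z_s)\le\Delta(z_{s-1})-\lambda_s\|g_s\|^2+L\lambda_s\|g_s\|\|u_{s-1}\|+\frac{L\lambda_s^2}2M_s .$$

Use $\lambda_s\|g_s\|\|u_{s-1}\|\le\frac25\lambda_s^2\|g_s\|^2+\frac58\|u_{s-1}\|^2$ and add $\frac58L$ times (A1). For the potential

$$\Phi_s=\Delta(z_s)+\tfrac58L(s+1)\|u_s\|^2$$

we obtain

$$\mathbb E_s\Phi_s\le\Phi_{s-1}-\lambda_s(1-L\lambda_s)\|g_s\|^2+\tfrac{55}{64}L\eta^2\sigma^2. \tag{A2}$$

Here $\eta\le\lambda_s\le\frac54\eta$ was used, through $\frac25+\frac12+\frac5{64}\le1$ for the gradient term and $\frac12(\frac54)^2+\frac5{64}=\frac{55}{64}$ for the noise term.

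By (3) and the induction hypothesis, $\mathbb E\Phi_0\le\epsilon_k/(2\mu)\le\eta S\epsilon_k/8$. Also $L\eta\sigma^2\le\epsilon_k/8$ and $C_s\le1-L\lambda_s$. Summing (A2) and using $\Phi_S\ge0$ gives

$$\sum_{s=1}^S\lambda_sC_s\,\mathbb E\|g_s\|^2\le\Big(1+\frac{55}{64}\Big)\frac{\eta S\epsilon_k}8=\frac{119}{512}\,\eta S\epsilon_k .$$

For the weights, use $L\le1/(2\eta)$, $(\lambda_s-\eta)(s+1)\le\eta/2$ and $S\ge8\kappa\ge8$:

$$\lambda_sC_s\ge\lambda_s-\frac{\lambda_s^2}{2\eta}-\frac\eta{64(S+1)}\ge\frac{15}{32}\eta-\frac\eta{256}=\frac{119}{256}\eta .$$

Dividing by $\sum_s\lambda_sC_s$ yields $\mathbb E\|\nabla F(x_{k+1})\|^2\le\epsilon_k/2$. For the largest stepsize, $S=O(\kappa+L\sigma^2/(\mu\epsilon_k))$, and (5) gives the count.

**Part (2).** Let $p$ be the minimizer nearest to $x_k$. By (4), $\mathbb E\|z_0-p\|^2\le2\epsilon_k/\mu$. Inequality (2) and expansion of the square give

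$$\begin{aligned}\mathbb E_s\Delta(w_s)&\le\Delta(y_s)-\eta\|g_s\|^2+\tfrac12L\eta^2M_s,\\ \mathbb E_s\|z_s-p\|^2&\le\|z_{s-1}-p\|^2-2\lambda_s\langle g_s,z_{s-1}-p\rangle+\lambda_s^2M_s.\end{aligned} \tag{A3}$$

Put $A_s=s(s+1)/2$ and $W=\sum_{s\le S}A_s=\binom{S+2}3$, so that $\mathbb P(R_k=s)=A_s/W$.

*Choice (a).* Since $A_sy_s=A_{s-1}w_{s-1}+sz_{s-1}$ and $A_s=A_{s-1}+s$, convexity gives

$$A_s\Delta(y_s)-A_{s-1}\Delta(w_{s-1})\le\langle g_s,A_{s-1}(y_s-w_{s-1})+s(y_s-p)\rangle=s\langle g_s,z_{s-1}-p\rangle .$$

Let $\Psi_s=A_s\Delta(w_s)+\|z_s-p\|^2/(L\eta^2)$. Combining the last inequality with (A3), $s^2\le2A_s$ and $L\eta\le1$, we get

$$\mathbb E_s\Psi_s\le\Psi_{s-1}+A_s\big(L\eta^2M_s-\eta\|g_s\|^2\big)\le\Psi_{s-1}+A_sL\eta^2\sigma^2 .$$

Thus $A_s\mathbb E\Delta(w_s)\le2\epsilon_k/(L\mu\eta^2)+\binom{s+2}3L\eta^2\sigma^2$. Sum over $s$ and divide by $W$. Since $W\ge S^3/6$ and $\sum_{s\le S}\binom{s+2}3=W(S+3)/4$,

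$$\mathbb E\Delta(x_{k+1})\le\frac{12\epsilon_k}{L\mu\eta^2S^2}+\frac{S+3}4L\eta^2\sigma^2 .$$

Write $S=\lceil B\rceil$ with $B=\sqrt{48/(L\mu\eta^2)}\ge\sqrt{48}$. The first term is at most $\epsilon_k/4$. As $(S+3)/4\le B$, the second is at most $\eta\sigma^2\sqrt{48\kappa}\le\epsilon_k/4$.

*Choice (b).* Now $w_s=z_s$ and $y_s=z_{s-1}$, so convexity gives $\langle g_s,z_{s-1}-p\rangle\ge\Delta(y_s)$. Add $2\eta$ times the first line of (A3) to the second, and use $L\eta\le1$:

$$\mathbb E_s\big[\|z_s-p\|^2+2\eta\Delta(w_s)\big]\le\|z_{s-1}-p\|^2+2\eta^2\sigma^2 .$$

Summing and using $A_s/W\le3/S$ gives $\mathbb E\Delta(x_{k+1})\le3\epsilon_k/(\mu\eta S)+3\eta\sigma^2\le\epsilon_k/2$.

For the largest stepsizes, $S=O(\sqrt\kappa+\sigma^2/(\mu\epsilon_k))$ under (a) and $S=O(\kappa+\sigma^2/(\mu\epsilon_k))$ under (b). Again (5) gives the counts. □

### Appendix A.2. Proof of Theorem 2

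Consider an epoch from $x=x^0$ to $x^+=x^m$. Put $g=\nabla F(x)$, $h=m\eta$ and $\theta=a/(2-a)$, where $a=hL\le1$.

**Lemma 1.** *For every sequence of indices,*

$$\|x^+-(x-hg)\|\le\theta h\|g\|. \tag{A4}$$

**Proof.** We show that $\|x^t-x+t\eta g\|\le\theta t\eta\|g\|$ for $0\le t\le m$. This is clear for $t=0$. If it holds for all $j<t$, then $\|x^j-x\|\le(1+\theta)j\eta\|g\|$ for those $j$, and

$$\|x^t-x+t\eta g\|=\eta\Big\|\sum_{j<t}\big(\nabla f_{i_j}(x^j)-\nabla f_{i_j}(x)\big)\Big\|\le L\eta^2(1+\theta)\frac{t^2}2\|g\|\le\theta t\eta\|g\|,$$

because $Lt\eta\le a$ and $a(1+\theta)/2=\theta$. □

Apply (2) with $L\le1/h$, complete the square, and use (A4):

$$F(x^+)-F(x)\le\frac{\|x^+-x+hg\|^2-h^2\|g\|^2}{2h}\le-\frac h2(1-\theta^2)\|g\|^2. \tag{A5}$$

**Part (1).** Here $a\le1/2$, so $\theta\le1/3$. Sum (A5) over the stage and use (3) and $\mu hS\ge4$:

$$\frac1S\sum_{s<S}\|\nabla F(x_{k,s})\|^2\le\frac{9\Delta(x_k)}{4hS}\le\frac9{32}\|\nabla F(x_k)\|^2 .$$

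The left side is the mean of $\|\nabla F(x_{k+1})\|^2$ over $R_k$, and $9/32<1/2$. For $\eta=1/(2mL)$, a stage takes $m\lceil8\kappa\rceil$ inner iterations.

**Part (2).** Let $p$ be the minimizer nearest to $x$. Convexity at $x$ and (2) at $p$ give

$$F(x)+\langle g,p+hg-x\rangle\le F(p+hg)\le F(p)+\frac h2\|g\|^2 .$$

Thus $\langle g,x-p\rangle\ge\Delta(x)+\frac h2\|g\|^2$, and by (4),

$$\|x-hg-p\|^2\le D(x)^2-2h\Delta(x)\le(1-\mu h)D(x)^2\le\Big(1-\frac{\mu h}2\Big)^2D(x)^2 .$$

By (A5), no epoch increases $F$, so $\|g\|\le G$. The stepsize condition and the identity $(2-a)^2-3(1-a^2)=(2a-1)^2$ give

$$\theta G\le\frac\mu2\cdot\frac{\sqrt{(1-a^2)\epsilon_k}}{2-a}\le\frac\mu2\sqrt{\frac{\epsilon_k}3}.$$

By (A4) and the triangle inequality, therefore,

$$D(x^+)\le\Big(1-\frac{\mu h}2\Big)D(x)+\frac{\mu h}2\sqrt{\frac{\epsilon_k}3}.$$

Apply this $S$ times, starting from $D(x_k)\le\sqrt{\epsilon_k}$. With $\rho=(1-\mu h/2)^S\le1/(2\sqrt e)<0.304$,

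$$D(x_{k+1})\le\Big(\rho+\frac{1-\rho}{\sqrt3}\Big)\sqrt{\epsilon_k}\le(0.304+0.696\cdot0.578)\sqrt{\epsilon_k}<\sqrt{\frac{\epsilon_k}2}.$$

The largest admissible stepsize has $1/a=\sqrt{1+4G^2/(\mu^2\epsilon_k)}$. Hence $mS=O(m\kappa/a)=O(m\kappa+mLG/(\mu^2\sqrt{\epsilon_k}))$, and (5) gives the count. □
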